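# Collapse of Linked Junction Forests under Random Agent Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract—** An agent in a multiply sectioned Bayesian network can use one triangulation for all message directions, as in a linked junction forest (LJF), or one for each direction, as in a double-linked junction forest (DLJF). We ask how good the best LJF is when interfaces are placed at random. Suppose an agent has a connected moral graph and a fixed number $k$ of neighbors, and each variable is shared with a prescribed number, at most $d<k$, of randomly chosen neighbors. With probability tending to one as the number of shared variables grows, in every LJF the largest linkages of the $k$ interfaces account for at least a fraction $1-d/k-o(1)$ of the total interface size. This constant is optimal. Suppose instead that each variable joins each interface independently with a fixed probability. Then, for every moral graph and as $k\to\infty$, the optimal cluster size is asymptotically attained by merging all variables that are not separated by variables common to all interfaces. In contrast, for a Markov chain whose neighbors only attach sensors, a DLJF needs clusters of at most three variables, whatever the interfaces.

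## I. INTRODUCTION

A multiply sectioned Bayesian network (MSBN) [13], [10] divides a probabilistic model among agents, who exchange beliefs over shared variables. Its standard runtime structure is the linked junction forest (LJF). Each agent holds one junction tree (JT), and each interface is broken into a tree of subsets called linkages. The purpose of linkages is to replace a table over the whole interface by several small tables.

Xiang, Jensen and Chen [12], extending [11], studied the double-linked junction forest (DLJF), in which an agent triangulates separately for each neighbor. On their largest simulated network, inference with the DLJF was 7.6 times faster than product-based inference with the LJF. They attributed the difference to sparser triangulation. This raises a question: *does a typical sectioning admit any LJF with small linkages?*

We answer in the negative for two models of random interfaces. The lower bounds apply to every LJF, so no triangulation heuristic can avoid them. They concern one agent with $k$ neighbors and hold whatever the rest of the MSBN looks like.

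1. Let the agent's moral graph be connected and $k$ be fixed. Prescribe for each variable how many neighbors share it, at most $d<k$, and choose those neighbors at random. With high probability, the largest linkages account for at least $1-d/k-o(1)$ of the total interface size. For every list of prescribed numbers, we find the asymptotically best bound that holds for all connected graphs (Theorem 2).
2. Let each variable join each interface independently with a fixed probability $p$. Delete the variables common to all interfaces, and make each remaining component, with its boundary, a single cluster. For every graph, the best LJF improves on the resulting cluster size by an expected fraction that is exponentially small in $k$ (Theorem 3). For a chain of $m$ variables, the optimal cluster size is $(1+o(1))p^{-k}\ln m$ with high probability when $k\to\infty$ and $k=o(\log m)$.

The closest earlier work is the qualitative comparison in [11] and the experiment in [12]. Cooperative construction of an LJF is treated in [9], and faster propagation in a given LJF in [6]. We know of no earlier analysis of optimal LJFs under random interfaces. The graph condition behind linkage trees is known as collapsibility [1] and as monophonic convexity [4]. Proposition 2 is a form of the known fact that such sets absorb minimal separators; see [7]. Our subject is the effect of imposing this condition on several random sets at once.

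Standard notions concerning chordal graphs, treewidth and JTs are used without definition. Section II reviews the two runtime structures. Section III gives a deterministic criterion for a large linkage. Sections IV and V analyze the two random models. Section VI compares the results with the DLJF, and Section VII concludes.

## II. OVERVIEW OF THE TWO RUNTIME STRUCTURES

### A. Interfaces

Consider an agent $A_0$ whose local moral graph $G$ has node set $N$, with $|N|=m$. Its interfaces (d-sepsets) with its $k\ge2$ neighbors on the hypertree are $I_1,\dots,I_k\subseteq N$.

The *type* of a variable $x$ is $\lambda(x)=\{i:x\in I_i\}$, and its *multiplicity* is $\mu(x)=|\lambda(x)|$. For a set $X$, let $\lambda(X)$ be the union of the types of its members. A variable is *private* if $\mu(x)=0$, *shared* if $\mu(x)\ge1$, and *common* if $\mu(x)=k$. The *boundary* of a set $X$ in a graph consists of the nodes outside $X$ that are adjacent to $X$.

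We call the neighbors *passive* if they are the only other agents and each of their subnets consists of its interface and one private child, a sensor, of each interface variable. Passive neighbors are used only for upper bounds.

### B. Linked Junction Forests

The graph of a JT links two variables when some cluster contains both. Separation in a JT means separation in this graph. In an LJF, $A_0$ has one JT, whose graph contains $G$. For each $I_i$ it also has a *linkage tree*, which is a JT over $I_i$ whose clusters are called *linkages*. Two properties are required [12, Section III]: each linkage lies within a cluster of the agent's JT, and the two trees agree on all separations among subsets of $I_i$.

*Definition 1:* A set $I$ is **convex** in a graph $H$ if every component of $H-I$ has a complete boundary. Equivalently, every chordless path with both ends in $I$ stays in $I$. A chordal supergraph $H$ of $G$ on $N$ is **admissible** if $I_1,\dots,I_k$ are all convex in $H$.

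Proposition 1 reduces the study of LJFs to that of admissible graphs.

*Proposition 1:* In any LJF, the graph $H$ of the JT of $A_0$ is admissible, and the graph of the $i$th linkage tree is $H[I_i]$. If the neighbors are passive, every admissible graph arises from an LJF.

*Proof:* Let $u,v\in I_i$. If they share a linkage, they are adjacent in $H$. If they do not, then $I_i\setminus\{u,v\}$ separates them in the linkage tree, and hence in $H$. They are then nonadjacent and cannot both border one component of $H-I_i$. This proves the first statement.

Conversely, let $H$ be admissible and $S\subseteq I_i$. A shortest path in $H-S$ between two nodes of $I_i$ is chordless, so it lies in $I_i$. Hence $H$ and the chordal graph $H[I_i]$ agree on separations, and a JT of $H[I_i]$ is a linkage tree. The $i$th neighbor uses $H[I_i]$ with its sensors attached as leaves. □

We write $q(H)$ for the size of a largest clique of $H$, and $\ell_i(H)$ for that of $H[I_i]$. These are the sizes of the largest cluster and of the largest linkage over $I_i$.

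### C. Double-Linked Junction Forests

In a DLJF [12, Section V], $A_0$ builds a separate structure for its message to neighbor $i$. It adds to $G$ the fill-ins received from the other neighbors and eliminates $N\setminus I_i$. The cliques of the resulting graph are the clusters, and the fill-ins within $I_i$ are sent to neighbor $i$. For local queries, each agent triangulates its moral graph together with all fill-ins it has received.

## III. LINKS FORCED BY SEVERAL INTERFACES

We start with an example. Let $G$ be the chain $a_1,b_1,a_2,b_2,\dots,a_t,b_t$, with $I_1=\{a_1,\dots,a_t\}$ and $I_2=\{b_1,\dots,b_t\}$. Convexity of $I_2$ forces the links $b_jb_{j+1}$. These links put all of $I_2$ into one component of $H-I_1$, whose boundary is $I_1$. Hence $I_1$ is complete in every admissible $H$. A DLJF also creates the links $b_jb_{j+1}$, but they never enter the structure for neighbor 1.

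We now treat general interfaces. Throughout this section $H$ is admissible, and $\partial X$ is the boundary of $X$ in $H$.

*Proposition 2:* Let $X$ and $Y$ be disjoint connected sets in $H$ with no link between them. If $s\in\partial X\cap\partial Y$, then $\lambda(X)\cap\lambda(Y)\subseteq\lambda(s)$.

*Proof:* Suppose $I_i$ meets both sets and $s\notin I_i$. Follow a path from $s$ into $X$ until it first reaches a node $x\in I_i\cap X$. Obtain $y\in I_i\cap Y$ in the same way. Both nodes border the component of $s$ in $H-I_i$, so they are adjacent, a contradiction. □

*Definition 2:* A **trap** is a nonempty connected set $X\ne N$ in $H$ such that $\lambda(X)\subseteq\lambda(s)$ for all $s\in\partial X$. A component of $H-I_i$ is **rich** if it meets every interface other than $I_i$.

Theorem 1 shows that a single rich component affects the whole interface.

*Theorem 1:* Suppose that $G$ is connected and no variable is common. Let $Z$ be a rich component of $H-I_i$. Then $\partial Z$ is exactly the set of variables of $I_i$ that lie in no trap. In particular, this set is complete.

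*Proof:* Let $u\in I_i\setminus\partial Z$, and let $X$ be its component in $H-(Z\cup\partial Z)$. Every $s\in\partial X$ lies in $\partial Z\subseteq I_i$. By Proposition 2, $\lambda(s)$ contains $\lambda(X)\cap\lambda(Z)=\lambda(X)\setminus\{i\}$. It also contains $i$. Thus $X$ is a trap.

Now suppose that a trap $X$ contains some $r\in\partial Z$. Then $i\in\lambda(X)$, so $\partial X\subseteq I_i$. The connected set $Z\cup\{r\}$ meets $X$ and avoids $\partial X$, so it lies in $X$. Therefore $\lambda(X)=\{1,\dots,k\}$. Since $H$ is connected, $\partial X$ is nonempty, and its members are common. This is a contradiction. □

## IV. RANDOM INTERFACES WITHOUT COMMON VARIABLES

Fix any connected $G$ and any multiplicities $\mu(x)$, with largest value $d<k$. Choose the types independently, with $\lambda(x)$ uniform among the subsets of $\{1,\dots,k\}$ of size $\mu(x)$. Thus a designer may choose the graph, the private variables, and how widely each other variable is shared. Only the identities of the sharing neighbors are random.

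Let $n$ be the number of shared variables. In this section, "with high probability" (w.h.p.) and $o(\cdot)$ refer to $n\to\infty$ with $k$ fixed, uniformly in $G$ and $\mu$. Put

$$\beta(x)=\binom{d}{\mu(x)}\Big/\binom{k}{\mu(x)}\ \le\ (d/k)^{\mu(x)} .$$

We use Azuma's inequality [2]: a martingale that starts at zero and has $n$ increments bounded by $c$ in absolute value ends above $cn^{2/3}$ with probability at most $\exp(-n^{1/3}/2)$.

Since $G$ is connected, there is a tree $T$ on the shared variables in which each edge represents a path of $G$ whose interior nodes are private. Fix $T$ before drawing the types. A set that is connected in $T$ and avoids $I_i$ lies in one component of $H-I_i$, for every admissible $H$.

### A. Blocked Variables

Traps depend on $H$. We control them through a notion that depends only on the types.

*Definition 3:* Let $u\ne r$ be shared, and let $u=x_0,x_1,\dots,x_h=r$ be their path in $T$. We call $u$ **$r$-blocked** if, for some $j\ge1$,

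$$\lambda(x_0)\cup\dots\cup\lambda(x_{j-1})\subseteq\lambda(x_j).$$

Let $F_r$ be the set of shared variables that are not $r$-blocked, including $r$.

*Proposition 3:* If a trap of an admissible graph contains a shared variable $u$ but not the shared variable $r$, then $u$ is $r$-blocked.

*Proof:* Let $X$ be the trap, and let $x_j$ be the first node outside $X$ on the path in $T$ from $u$ to $r$. The path of $G$ represented by $x_{j-1}x_j$ leaves $X$ at a node of $\partial X$. That node is shared because $\lambda(X)\neq\emptyset$, so it is $x_j$. Hence $\lambda(x_j)\supseteq\lambda(X)$. □

*Proposition 4:* W.h.p., for all shared $r$ simultaneously,

$$\sum_{u\in F_r}\mu(u)\ge\sum_u\mu(u)(1-\beta(u))-o(n),\qquad |F_r|\ge\sum_u(1-\beta(u))-o(n),$$

where the sums on the right run over shared variables.

*Proof:* Fix $r$ and reveal the types in order of distance from $r$ in $T$. Just before $\lambda(u)$ is revealed, the types of $x_1,\dots,x_h$ are known. Consider the indices $j\ge1$ for which $\lambda(x_j)$ contains $\lambda(x_1),\dots,\lambda(x_{j-1})$; the index $1$ is among them. Their types form a chain under inclusion. Let $D$ be the largest.

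Then $u$ is $r$-blocked exactly when $\lambda(u)\subseteq D$. Since $|D|\le d$, this has conditional probability at most $\beta(u)$. Apply Azuma's inequality to the blocking indicators minus their conditional means, once with weights $\mu(u)\le k$ and once with unit weights. A union bound over the $n$ choices of $r$ completes the proof. □

### B. Existence of Rich Components

A rich component need not exist. For instance, $G$ may be a star whose center lies in $I_i$ and whose leaves have multiplicity one. Proposition 5 shows that one can be missing only when almost all of $I_i$ is blocked anyway.

*Proposition 5:* W.h.p., each index $i$ satisfies at least one of the following:

(a) For every admissible $H$, the graph $H-I_i$ has a rich component.

(b) For every shared $r$, $|F_r\cap I_i|=o(n)$.

*Proof:* Call a node of $T$ *light* if it is a leaf of multiplicity one, and *heavy* otherwise. Let $t=\lceil\sqrt{\ln n}\,\rceil$. Each possible type of a variable has probability at least $2^{-k}$. We distinguish three cases, which depend only on $T$ and $\mu$.

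*Case 1: $T$ has a path of $t$ nodes.* This path contains $\lfloor t/k\rfloor$ disjoint subpaths of $k$ nodes. All multiplicities on it lie between $1$ and $k-1$. So, for a given $i$, each subpath avoids $I_i$ and meets all other interfaces with probability at least $2^{-k^2}$. These events are independent. Hence w.h.p. (a) holds for all $i$.

*Case 2: some node $c$ is adjacent in $T$ to $t$ heavy nodes.* For each such node $x$, put $K_x=\{x\}$ if $\mu(x)\ge2$. Otherwise put $K_x=\{x,y\}$, where $y\ne c$ is adjacent to $x$ in $T$. These sets are disjoint.

For indices $i,g,f$ with $g\ne i$ and $f\ne i$, say that $x$ *realizes* $(i,g,f)$ if $K_x$ avoids $I_i$, $x\in I_g$, and $K_x$ meets $I_f$. This has probability at least $4^{-k}$. Hence every triple is realized, except with probability at most $k^3(1-4^{-k})^t=o(1)$.

Fix $i$ and an admissible $H$. If $c\notin I_i$, take $c$ together with one set $K_x$ realizing $(i,f,f)$ for each $f\ne i$. Their union is connected in $T$, so it lies in a rich component.

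If $c\in I_i$, choose $g\notin\lambda(c)$. For each $f\neq i$, choose $x_f$ realizing $(i,g,f)$. Every $x_f$ borders the component of $c$ in $H-I_g$, so these nodes form a complete set in $H$. The sets $K_{x_f}$ therefore lie in one component of $H-I_i$, and it is rich.

*Case 3: neither of the above.* For $n\ge3$, the heavy nodes form a subtree. Its degrees and its number of levels are below $t$, so it has at most $t^t=n^{o(1)}$ nodes. Call a heavy node a *hub* if it is adjacent to at least $\sqrt n$ light nodes. All but $t^t(1+\sqrt n)=o(n)$ shared variables are light nodes adjacent to hubs.

Except with probability at most $kt^t(1-1/k)^{\sqrt n}=o(1)$, every hub is adjacent to light nodes of all $k$ types. If some hub is outside $I_i$, then (a) follows. Otherwise every light node of $I_i$ adjacent to a hub is $r$-blocked, unless it is $r$ itself. This gives (b). □

### C. Linkage and Cluster Sizes

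Proposition 6 combines the preceding results.

*Proposition 6:* W.h.p., for every admissible $H$ there are a shared variable $r$ and a set $F\subseteq F_r$ such that $|F_r\setminus F|=o(n)$ and every $F\cap I_i$ is complete in $H$.

*Proof:* Assume the conclusion of Proposition 5. Call $i$ *good* if $I_i\ne\emptyset$ and (a) holds.

If some index is good, choose $r$ on the boundary of its rich component. By Theorem 1, $r$ lies in no trap. By Proposition 3, no member of $F_r$ lies in a trap. By Theorem 1 again, $F_r\cap I_i$ is complete for every good $i$. If no index is good, choose $r$ arbitrarily.

For each index that is not good, $|F_r\cap I_i|=o(n)$. Delete these intersections from $F_r$ to obtain $F$. □

Theorem 2 is the main result on linkages. It also shows that, among connected graphs, the star is asymptotically the most favorable for an LJF.

*Theorem 2:* In the model of this section, let $\Lambda=\sum_x\mu(x)(1-\beta(x))$.

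(1) W.h.p., every admissible $H$ satisfies

$$\sum_{i=1}^k\ell_i(H)\ \ge\ \Lambda-o(n)\ \ge\ \Big(1-\frac dk-o(1)\Big)\sum_{i=1}^k|I_i| .$$

(2) For any multiplicities, if $G$ is a star whose center has multiplicity $d$, then w.h.p. some admissible $H$ satisfies $\sum_i\ell_i(H)\le\Lambda+o(n)$. In particular, the constant $1-d/k$ cannot be increased.

*Proof:* (1) By Propositions 6 and 4,

$$\sum_i\ell_i(H)\ge\sum_i|F\cap I_i|=\sum_{u\in F}\mu(u)\ge\Lambda-o(n).$$

The second inequality follows from $\beta(x)\le d/k$ for shared $x$, and from $\sum_i|I_i|=\sum_x\mu(x)\ge n$.

(2) Let $c$ be the center, and let $C$ be the set of leaves $x$ with $\lambda(x)\not\subseteq\lambda(c)$. Obtain a chordal graph $H$ by completing $C\cup\{c\}$. A chordless path with more than one link has the form $x,c,y$ with an end outside $C$. Every interface containing that end contains $c$. Hence $H$ is admissible.

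We have $\ell_i(H)\le|C\cap I_i|+2$. Given $\lambda(c)$, the leaves belong to $C$ independently, with probabilities $1-\beta(x)$. So w.h.p.

$$\sum_i\ell_i(H)\le\sum_{x\in C}\mu(x)+2k\le\Lambda+o(n).$$

If all leaves have multiplicity one, then $\Lambda=(1-d/k+o(1))\sum_i|I_i|$. □

When interfaces overlap, their large linkages in turn force a cluster containing much of the shared domain. The argument is the balanced-separator method used for random intersection graphs [5]. We need the following fact from [8]: a graph of treewidth less than $q$ has a set $S$ of at most $q$ nodes such that each component left by deleting $S$ contains at most half of the remaining nodes.

*Corollary 1:* In the model of this section, suppose that every shared variable has multiplicity at least $w$. Then w.h.p. every admissible $H$ satisfies

$$q(H)\ge\big(1-(d/k)^w-2^{1-w}-o(1)\big)\,n .$$

*Proof:* W.h.p., for each $L\subseteq\{1,\dots,k\}$, at most $(|L|/k)^wn+o(n)$ shared variables have their type inside $L$. Take $F$ from Proposition 6. By Proposition 4, $|F|\ge(1-(d/k)^w)n-o(n)$.

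Apply the cited fact to $H[F]$ with $q=q(H)$, and let $X_1,X_2,\dots$ be the components of $H[F]-S$. The sets $\lambda(X_j)$ are nonempty and pairwise disjoint, because each $F\cap I_i$ is complete. So there are at most $k$ components. With $a_j=|\lambda(X_j)|/k$, we have $\sum_j a_j\le1$ and $|X_j|\le a_j^wn+o(n)$.

If every $a_j\le1/2$, then $\sum_j a_j^w\le2^{1-w}$. If, say, $a_1>1/2$, the other components contain at most $2^{-w}n+o(n)$ nodes in total, and $X_1$ contains no more than they do. In both cases $|F\setminus S|\le2^{1-w}n+o(n)$. Since $|S|\le q(H)$, the result follows. □

## V. INDEPENDENT INTERFACES

We now allow common variables. Let $G$ be any graph, fix $0<p<1$, and put each variable into each interface independently with probability $p$. Let $q^*$ be the minimum of $q(H)$ over admissible graphs.

### A. The Coarse Triangulation

*Definition 4:* Let $\Omega$ be the set of common variables. A **region** is a component $U$ of $G-\Omega$, and $\bar U$ is $U$ together with its boundary in $G$. Let $G_\Omega$ be $G[\Omega]$ with the boundary of each region completed. The **coarse triangulation** is obtained by triangulating $G_\Omega$ optimally and completing each $\bar U$. Its largest clique has size

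$$q_0=\max\big\{\operatorname{tw}(G_\Omega)+1,\ \max_U|\bar U|\big\}.$$

This triangulation discards all structure inside a region.

*Proposition 7:* $\operatorname{tw}(G_\Omega)+1\le q^*\le q_0$.

*Proof:* The coarse triangulation is chordal, since it attaches cliques to complete subsets of a chordal graph. Any component left by deleting $I_i$ from it lies in one region $U$, so its boundary lies in the complete set $\bar U$. Hence it is admissible.

In any admissible $H$, the set $\Omega=\bigcap_iI_i$ is convex, by the chordless-path form of Definition 1. Each region lies in a component of $H-\Omega$, so its boundary is complete. Thus $H$ contains $G_\Omega$. □

### B. Asymptotic Optimality

Put

$$\gamma=1-p^2(1-p),\qquad \varepsilon=8k\gamma^{k-1}/p .$$

For fixed $p$, the quantity $\varepsilon$ tends to zero exponentially in $k$. Proposition 8 shows that two variables of a region are then very likely to be linked in every LJF, however far apart they are in $G$.

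*Proposition 8:* Condition on $\Omega$. Let $U$ be a region and $u,v$ be distinct nodes of $\bar U$. The probability that some admissible graph omits the link $uv$ is at most $\varepsilon$.

*Proof:* Since $\gamma\ge p$, the claim is trivial unless $p^{k-1}\le1/4$, which we assume. Fix a path $u=x_0,\dots,x_h=v$ in $G$ with interior in $U$, and let $P$ be its node set. We may assume $h\ge2$.

Suppose that an admissible $H$ omits $uv$. Choose an inclusion-minimal set $S$ separating $u$ from $v$ in $H[P]$, and let $X$ and $Y$ be the components of $u$ and $v$ in $H[P]-S$. Every node of $S$ borders both. Let $a\ge1$ be least such that $x_a$ or $x_{h-a}$ belongs to $S$. Then $2a\le h$, the first $a$ nodes of the path lie in $X$, and the last $a$ lie in $Y$. By Proposition 2, either the event

$$E_a:\quad \lambda(\{x_0,\dots,x_{a-1}\})\cap\lambda(\{x_{h-a+1},\dots,x_h\})\subseteq\lambda(x_a)$$

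or its mirror image occurs. These events do not depend on $H$, and each involves $2a+1$ distinct variables.

Shrinking the type of $u$ or $v$ can only help $E_a$ to occur. For an upper bound we may therefore treat all $2a+1$ variables as noncommon. Their types are then independent, each conditioned on an event of probability $1-p^k$.

Without that conditioning, the indices $1,\dots,k$ behave independently. Each respects the inclusion in $E_a$ with probability

$$\theta_a=p+(1-p)\big[1-(1-(1-p)^a)^2\big].$$

Note that $\theta_a\le\theta_1=\gamma$ and $\theta_a-p\le2(1-p)^{a+1}$. The event $E_a$ always holds when $x_a$ is common. So the unconditional probability that $E_a$ holds and $x_a$ is not common is

$$\theta_a^k-p^k\le2k\gamma^{k-1}(1-p)^{a+1}.$$

Our assumption gives $(1-p^k)^2\ge1-p/2$. With $\rho=(1-p)/(1-p/2)\le1-p/2$, we obtain

$$\Pr(E_a\mid\Omega)\le\frac{\theta_a^k-p^k}{(1-p^k)^{2a+1}}\le2k\gamma^{k-1}\rho^{a+1}.$$

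Summing over $a\ge1$ and over the two mirror images gives at most $4k\gamma^{k-1}/(1-\rho)\le\varepsilon$. □

Theorem 3 establishes that the coarse triangulation is nearly optimal when $k$ is large.

*Theorem 3:* For every graph $G$ and every value of $\Omega$,

$$(1-\sqrt\varepsilon\,)\,q_0\ \le\ \mathbb E[q^*\mid\Omega]\ \le\ q_0 .$$

Consequently, for fixed $p$ and $k\to\infty$, the ratio $q^*/q_0$ tends to $1$ in probability, uniformly over all graphs.

*Proof:* By Proposition 7, we may assume that $q_0=|\bar U|$ for a region $U$. Let $B$ be the number of pairs in $\bar U$ that are omitted by at least one admissible graph. Proposition 8 gives $\mathbb E[B\mid\Omega]\le\varepsilon q_0^2/2$.

Take an optimal $H$ and a perfect elimination order of $H[\bar U]$. When $j$ nodes remain, the next node is nonadjacent to at least $j-q^*$ of the others. Summing over $j$ gives $B\ge(q_0-q^*)^2/2$. By Jensen's inequality,

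$$\mathbb E[q_0-q^*\mid\Omega]\le\sqrt{2\,\mathbb E[B\mid\Omega]}\le\sqrt\varepsilon\,q_0 .$$

The last assertion follows from Markov's inequality applied to $1-q^*/q_0\ge0$. □

*Corollary 2:* Fix $p$ and let $k\to\infty$. The following hold with probability tending to one.

(1) If $G$ is connected and $mp^k\to0$, then $q^*=(1-o(1))m$.

(2) If $G$ is a chain and $k=o(\log m)$, then $q^*=(1+o(1))\,p^{-k}\ln m$.

*Proof:* By Theorem 3, it suffices to estimate $q_0$. In (1), $\Omega$ is empty with probability at least $1-mp^k$, and then $q_0=m$.

In (2), $q_0$ is within $2$ of the longest run of noncommon variables. We use the classical estimate for longest runs [3]. Fix $0<\delta<1$. A run of length $(1+\delta)p^{-k}\ln m$ exists with probability at most $m^{-\delta}$. On the other hand, the chain contains $m^{1-o(1)}$ disjoint windows of length $\lfloor(1-\delta)p^{-k}\ln m\rfloor$. Each avoids $\Omega$ independently with probability $m^{-1+\delta+o(1)}$, so one of them does with probability tending to one. □

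In case (2), lowering $p$ makes the interfaces smaller and the optimal clusters larger.

## VI. COMPARISON WITH DOUBLE-LINKED JUNCTION FORESTS

Proposition 9 shows that these lower bounds reflect the runtime structure, and need not reflect the difficulty of inference. A graph has *bandwidth* at most $b$ if its nodes can be ordered so that linked nodes are at most $b$ positions apart. Moral graphs of unrolled dynamic Bayesian networks with slices of bounded size have bounded bandwidth.

*Proposition 9:* Suppose that the neighbors are passive.

(1) If $G$ is a chain, then for any interfaces there is a DLJF whose clusters have at most three variables.

(2) If $G$ has bandwidth at most a fixed $b$ and all variables are shared, then in the model of Section IV there is w.h.p. a DLJF whose clusters have $O(\log m)$ variables.

*Proof:* Passive neighbors produce no fill-ins.

(1) Eliminating a node of a chain creates a cluster of at most three nodes and leaves a chain. The graphs used for local queries are forests.

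(2) Any $b$ consecutive variables all lie in $I_i$ with probability at least $k^{-b}$. Hence, for a constant $C=C(b,k)$, w.h.p. every window of $C\log m$ positions contains such a run for every $i$. No component of $G-I_i$ crosses one of these runs. So each fill-in created by $A_0$ spans $O(\log m)$ positions, which bounds the cliques of its message structures. For local queries, eliminate the sensors first and the other variables in the given order. All links still span $O(\log m)$ positions. □

Table I combines Proposition 9 with Theorem 2 and Corollary 2.

**TABLE I. Largest cluster with passive neighbors, with high probability**

| Moral graph | Interfaces | DLJF | Best LJF |
|---|---|---|---|
| Chain | Section IV, all variables shared | $\le3$ | $\ge(1-d/k-o(1))\,m/k$ |
| Connected, fixed bandwidth | Section IV, all variables shared | $O(\log m)$ | $\ge(1-d/k-o(1))\,m/k$ |
| Chain | Section V, $k\to\infty$, $k=o(\log m)$ | $\le3$ | $(1+o(1))\,p^{-k}\ln m$ |
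| Chain | Section V, $mp^k\to0$ | $\le3$ | $(1-o(1))\,m$ |

Product-based inference stores a full table for each cluster. For binary variables, the first two rows therefore give tables of size $2^{\Omega(m)}$ with every LJF, against constant or polynomial size with a DLJF. This already happens with three agents.

Lazy inference with an LJF need not form the full table of a cluster, and we do not prove a lower bound on its running time. The results do show that its guarantee in [12], which is exponential in the cluster size, becomes exponential in $m$ on these networks. As noted in [11], a very large cluster also leaves the choice of marginalization order to run time. We do not claim that the simulated networks of [12] follow either of our distributions.

## VII. CONCLUSION

A single triangulation must make every interface convex, and links added for one interface force further links in the others. For a connected graph with a fixed number of large random interfaces and no common variable, the largest linkages account for at least $1-d/k-o(1)$ of the total interface size, and this is sharp. For many independent interfaces of fixed density, the best cluster size is asymptotically that obtained by using only separation by common variables. Direction-dependent triangulation avoids this interaction, and on chain-like networks with passive neighbors it typically reduces table sizes by an exponential factor in the first model.
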